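# Integrality gaps are undecidable, already for 3-uniform vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a $k$-uniform hypergraph $H$, and consider weighted vertex cover on the hypergraphs that map homomorphically to $H$, with its standard linear programming relaxation. For $k=2$ the integrality gap has a closed formula. When $H$ is a single edge, it is Lovász's constant $k/2$. We prove that for every $k\ge3$, no algorithm decides from $H$ whether the gap equals $k/2$. Hence no effective method, based on gap-preserving reductions or on anything else, determines integrality gaps in general.

The obstruction concerns only the exact value: an explicit family of instances, to which all others gap-reduce, yields the gap to any prescribed precision. Assuming the Unique Games Conjecture and $\mathsf P\ne\mathsf{NP}$, it is also undecidable whether the problem defined by a 3-uniform $H$ has a polynomial-time $\frac32$-approximation.

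## 1 Introduction

The weighted vertex cover problem on a hypergraph $G$ with non-negative rational weights $w$ is the integer program
$$
\mathrm{IP}(G,w):=\min\Big\{wx:\ \sum_{u\in e}x_u\ge1\ \text{ for all } e\in E(G),\ \ x\in\{0,1\}^{V(G)}\Big\}.
$$
Allowing $0\le x\le1$ gives the relaxation $\mathrm{LP}(G,w)$. The *integrality gap* of the instance is $\mathrm{IG}(G,w):=\mathrm{IP}(G,w)/\mathrm{LP}(G,w)$, with $0/0:=1$. The gap of a class of instances is the supremum over the class.

Gaps are normally found one problem at a time, by matching a rounding algorithm with a family of bad instances. Encz, Mastrolilli and Vercesi [6] recently proposed a systematic alternative. They pass to ever more structured instances without lowering the gap, until the gap can be read off. Their first example is vertex cover in graphs. Their work raises a basic question: given a finite description of a problem and its relaxation, can the gap always be determined?

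We study this question for a classical family. A *template* is a finite $k$-uniform hypergraph $H$ with at least one edge, where $k\ge2$. An *$H$-colouring* of $G$ is a map $c:V(G)\to V(H)$ that sends each edge of $G$ bijectively onto an edge of $H$. We write $\mathrm{IG}(H)$ for the gap of the class of all weighted $H$-colourable hypergraphs.

For graphs, a theorem of Singh [18] gives $\mathrm{IG}(H)=2-2/\chi_f(H)$, where $\chi_f$ is the fractional chromatic number. If $H$ is a single edge, the class consists of the $k$-partite hypergraphs, and Lovász [12] proved $\mathrm{IG}(H)\le k/2$. Aharoni, Holzman and Krivelevich [1] showed that this bound is sharp, and studied complete templates as well. Thus $k/2\le\mathrm{IG}(H)\le k$ for all $H$, and the first thing to ask is which templates satisfy Lovász's bound.

We prove that this question is undecidable for every $k\ge3$. The result needs no complexity assumption. For $k=3$, every covering constraint has the form $x_u+x_{u'}+x_{u''}\ge1$. The input only lists which triples of colours may occur together in a constraint.

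Several earlier general results are positive. Hoşten and Sturmfels [8] compute the additive gap for a fixed constraint matrix. Raghavendra and Steurer [17] compute semidefinite gaps of constraint satisfaction problems to any precision. Kumar, Manokaran, Tulsiani and Vishnoi [10] give a rounding scheme for covering problems that approaches the LP gap, and prove it optimal under the Unique Games Conjecture.

The closest negative result we know is due to Larrauri [11]. By encoding tilings into a pair of relational structures, he shows that it is undecidable whether the basic LP solves a given promise constraint satisfaction problem. That theorem concerns feasibility, with relations designed for the reduction. Here every instance is feasible, the constraint is fixed, and the undecidable quantity is the ratio of two optima.

Our proof is about random variables with prescribed laws and constant sums. For a single sum this subject is called joint mixability [13, 19].

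Section 2 gives the gap-preserving reduction and a formula for $\mathrm{IG}(H)$. Section 3 presents the undecidability theorem, Section 4 its consequence for approximation algorithms, and Section 5 some open problems. The proofs not given in those sections are in Appendices A–D.

## 2 Gap-preserving reductions

Fix a template $H$, and let $S_0$ be the set of weighted $H$-colourable hypergraphs. In the terminology of [6], $S_0$ *gap-reduces* to $S_1\subseteq S_0$ if every instance in $S_0$ can be mapped to one in $S_1$ whose gap is at least as large.

**Definition 1 (Staircase).** For $N\ge1$, the hypergraph $H_N$ has vertex set $V(H)\times\{0,\dots,N\}$. Its edges are the sets $\{(v,i_v):v\in e\}$ with $e\in E(H)$ and $\sum_{v\in e}i_v\ge N$. Let $S_1$ be the set of all weighted staircases.

The first coordinate is an $H$-colouring of $H_N$, and $x^N_{(v,i)}:=i/N$ is a fractional cover.

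**Lemma 2.** *$S_0$ gap-reduces to $S_1$.*

*Proof.* Let $c$ be an $H$-colouring of $G$. Let $x$ be an optimal fractional cover with common denominator $N$. The map $u\mapsto(c(u),Nx_u)$ sends edges of $G$ to edges of $H_N$. Give each vertex of $H_N$ the total weight $w'$ of its preimage. Covers of $H_N$ pull back to covers of $G$ of the same weight, so $\mathrm{IP}(H_N,w')\ge\mathrm{IP}(G,w)$. Also, $\mathrm{LP}(H_N,w')\le w'x^N=\mathrm{LP}(G,w)$. ∎

A minimal cover of a staircase is given by one threshold per colour. This suggests the following parameter. Let $\gamma(H)$ be the least $\alpha$ for which there are random variables $(U_v)_{v\in V(H)}$, each uniform on $[0,1]$, such that
$$
\sum_{v\in e}U_v\le\alpha\quad\text{almost surely, for every } e\in E(H).\tag{1}
$$
The variables may be dependent. The minimum exists by weak compactness.

**Theorem 3.** *$\mathrm{IG}(H)=\gamma(H)$. Moreover, from $H$ and $N$ one can compute a rational $g_N$ with $g_N\le\mathrm{IG}(H)\le(1+\frac{k-1}{N})\,g_N$.*

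The proof is in Appendix A. The ingredients of this section are known: random thresholds [1], merging variables of equal LP value [10], and convex decomposition [3].

Call a random variable *flat* if it is uniform on $[-1,1]$. A *balancing* of a hypergraph assigns a flat variable to each vertex, all on one probability space, so that the variables of each edge sum to zero almost surely.

**Corollary 4.** *$\mathrm{IG}(H)\ge k/2$, with equality if and only if $H$ has a balancing.*

*Proof.* Each sum in (1) has mean $k/2$. So $\alpha\ge k/2$, and (1) holds with $\alpha=k/2$ exactly when every sum equals $k/2$ almost surely. Substitute $X_v=2U_v-1$. ∎

## 3 Hypergraph vertex cover

We reduce Post's correspondence problem to the existence of a balancing. The reduction has two phases.

The first phase allows arbitrary linear equations between the random variables. The digits of a uniform variable $X$ spell a random word. Attach a finite-valued random vector $Y$ to $X$. Uniformity requirements can force $\mathbb E[Y\mid X]$ to equal a matrix product indexed by that word, and can impose a linear inequality on it (Lemmas 9 and 10). Every finite word has positive probability, so finitely many requirements test all words at once. Discrete variables are obtained from uniform ones through a fourth-moment identity (Lemmas 11 and 12).

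The second phase replaces a long equation $X_1+\dots+X_r=0$ by equations with three terms. The usual device of naming the partial sums fails, because every named variable must itself be flat. We therefore compute the partial sums only on an event of small probability, and use the rest of the space to make them flat (Lemma 14). An exchange identity cancels the contribution of this filler (Lemma 16). Adding over a partition into small events recovers the equation (Lemmas 17 and 18).

**Theorem 5.** *For every fixed $k\ge3$, it is undecidable whether a given $k$-uniform template satisfies $\mathrm{IG}(H)=k/2$. More precisely, this problem is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem.*

Appendices B and C contain the two phases, and Table 1 lists the steps. By Singh's formula, the condition $k\ge3$ is necessary.

| Object | Equivalent property | Reduction from the previous row |
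|---|---|---|
| Pairs of words | No correspondence exists | – |
| Matrices $A_d$ | $u^\top A_{d_1}\cdots A_{d_n}v\ge0$ for all words | Base-3 encoding (Lemma 8) |
| Mixed system | Solvable | Conditional expectations (Lemma 10) |
| Flat system | Solvable | Forcing fair signs (Lemma 12) |
| 3-uniform template | $\mathrm{IG}=3/2$ | Splitting long sums (Lemma 19) |
| $k$-uniform template | $\mathrm{IG}=k/2$ | Enlarging edges (Lemma 20) |

*Table 1: The steps in the proof of Theorem 5. Each one is computable.*

The theorem limits both ways of bounding a gap: proving upper bounds and exhibiting bad instances.

**Corollary 6.** *The following hold for 3-uniform templates.*

1. *If ZFC is consistent, there is an $H$ for which the statement "every $H$-colourable instance has gap at most $\frac32$" is true but not provable in ZFC.*
2. *Among templates with $\mathrm{IG}(H)>\frac32$, the encoding length of the smallest instance with gap above $\frac32$ is not bounded by any computable function of $|V(H)|$. Neither is $1/(\mathrm{IG}(H)-\frac32)$.*

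*Proof.* A false statement of the form in part 1 is refuted by a finite instance, so ZFC, if consistent, does not prove it. If ZFC proved all the true ones, a parallel search for proofs and counterexamples would contradict Theorem 5. A computable bound in part 2 would also give a decision procedure, by exhaustive search in the first case and by Theorem 3 in the second. ∎

## 4 Approximation ratios

For a fixed template $H$, let $\mathrm{WVC}_H$ be weighted vertex cover on hypergraphs given together with an $H$-colouring. Threshold rounding attains the ratio $\mathrm{IG}(H)$. The reduction of [10] gives a matching lower bound, provided it is arranged to preserve the colouring. Guruswami, Sachdeva and Saket [7] did this for $k$-partite hypergraphs, and Appendix D does it for every template.

**Theorem 7.** *Assume the Unique Games Conjecture and $\mathsf P\neq\mathsf{NP}$. Then $\mathrm{WVC}_H$ has a deterministic polynomial-time $\alpha$-approximation if and only if $\alpha\ge\mathrm{IG}(H)$. Consequently, it is undecidable whether $\mathrm{WVC}_H$ has such a $\frac32$-approximation for a given 3-uniform $H$.*

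A proof of the conjecture has recently been announced (see [5, Section 2.2]). We keep it as a hypothesis and use it only in Theorem 7.

## 5 Conclusion and open problems

For vertex cover with a template, the structural expectation behind [6] is correct. The worst case is approached on staircases, which yield the gap to any precision. The final step, determining the gap exactly, is possible for all graph templates but cannot be carried out by any algorithm for 3-uniform ones.

This is a statement about general methods. It does not say that a particular open gap, such as that of the configuration LP for restricted assignment, is beyond proof.

Our argument uses the value $k/2$ to turn inequalities into equations. We do not know whether "$\mathrm{IG}(H)\le\alpha$" is undecidable for every fixed rational $\alpha\in(k/2,k)$. We also do not know which numbers occur as gaps. Each is computable by Theorem 3, and for graphs each is rational. Is there a 3-uniform template whose gap is irrational, or even transcendental?

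## A The gap formula

Let $g_N$ be the least $g$ for which there is a random cover $C$ of $H_N$ with
$$
\Pr[(v,i)\in C]\le g\,i/N\quad\text{for all }(v,i).\tag{2}
$$
This is the optimum of a finite rational linear program, so it is computable. The program is feasible, since the vertices with $i\ge1$ form a cover. An edge with levels $N,0,\dots,0$ shows that $g_N\ge1$.

*Proof of Theorem 3.* We prove three inequalities.

*First, $\mathrm{IG}(H)\le\gamma(H)$.* Take $(U_v)$ satisfying (1) with $\alpha=\gamma(H)$. Let $x$ be a fractional cover of a hypergraph with $H$-colouring $c$, and put
$$
C=\{u:\ \alpha x_u\ge U_{c(u)}\}.\tag{3}
$$
If $C$ missed an edge $e$, then $\alpha\le\alpha\sum_{u\in e}x_u<\sum_{u\in e}U_{c(u)}\le\alpha$. So $C$ is almost surely a cover. Its expected weight is at most $\alpha\,wx$.

*Second, $g_N\le\mathrm{IG}(H)$.* Put $g=\mathrm{IG}(H)$. Consider the rational polyhedron of vectors that dominate a convex combination of covers of $H_N$. If $gx^N$ lay outside it, a separating inequality would give rational weights $w\ge0$ with
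$$
\mathrm{IP}(H_N,w)>g\,wx^N\ge g\,\mathrm{LP}(H_N,w),
$$
which is impossible. So (2) can be satisfied with this $g$.

*Third, $\gamma(H)\le(1+\frac{k-1}N)g_N$.* Take $C$ satisfying (2) with $g=g_N$. Almost surely $(v,0)\notin C$, so $t_v:=\max\{i:(v,i)\notin C\}$ is defined. Since $C$ is a cover, $\sum_{v\in e}t_v\le N-1$ for every $e\in E(H)$. By (2) and $g\geq1$, we have $\Pr[t_v<i]\le gi/N$ for $i=0,\dots,N+1$.

Let $\xi$ be uniform on $[0,1]$ and independent of $C$. The distribution function $\Psi_v$ of $t_v+\xi$ interpolates these probabilities linearly. It is therefore continuous, and $\Psi_v(s)\le gs/N$ for $s\geq0$. Hence $U_v:=\Psi_v(t_v+\xi)$ is uniform on $[0,1]$, and $\sum_{v\in e}U_v\le g(N-1+k)/N$. ∎

## B From words to flat systems

From now on, relations between random variables are meant almost surely.

### B.1 Matrix products

An instance of Post's correspondence problem is a list of pairs $(g_d,h_d)$, $d=1,\dots,s$, of words over $\{1,2\}$. A *correspondence* is a non-empty sequence $d_1,\dots,d_n$ with $g_{d_1}\cdots g_{d_n}=h_{d_1}\cdots h_{d_n}$. Its existence is undecidable [16], and the standard reduction from the halting problem shows that it is $\Sigma^0_1$-complete.

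The next encoding is standard in the theory of probabilistic automata [15]. Put $v=(1,0,0,0,0,0,0)^\top$ and $u=(0,0,0,1,-2,1,-1)^\top$.

**Lemma 8.** *One can compute rational $7\times7$ matrices $A_1,\dots,A_s$, each mapping $[-1,1]^7$ into itself, such that no correspondence exists if and only if*
$$
u^\top A_{d_1}\cdots A_{d_n}v\ge0\quad\text{for all }n\ge0\text{ and }d_1,\dots,d_n\in\{1,\dots,s\}.\tag{4}
$$

*Proof.* The map $\mathrm{val}(a_0a_1\cdots a_l)=\sum_ia_i3^i$ is injective on words over $\{1,2\}$. To a sequence $d_1,\dots,d_n$ associate
$$
\varphi=(1,y,z,y^2,yz,z^2,\iota)^\top,
$$
where $y=\mathrm{val}(g_{d_1}\cdots g_{d_n})$, $z=\mathrm{val}(h_{d_1}\cdots h_{d_n})$ and $\iota=\min\{n,1\}$. The empty sequence gives $v$.

Prepending $d$ replaces $y$ by $\mathrm{val}(g_d)+3^{|g_d|}y$, acts similarly on $z$, and replaces $\iota$ by $1$. This is a linear map $A_d$ of $\varphi$. The integer $u^\top\varphi=(y-z)^2-\iota$ is negative exactly for correspondences. Finally, divide the matrices by a large positive integer, which changes no sign. ∎

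### B.2 Mixed systems

A *mixed system* consists of finitely many real unknowns and finitely many rational affine forms in them. Each form is required to vanish, to take values in $\{0,1\}$, or to be uniform on $[0,1]$. A *solution* is a random vector that meets all requirements.

A mixed system can contain an unknown $Q$ with values in a finite set: use one $\{0,1\}$-valued indicator per value, and require the indicators to sum to $1$. Every rational-valued function of $Q$ is then a linear form.

We repeatedly use the following fact about leading digits.

> **(D)** If $T$ is uniform on $[0,1]$ and $D\in\{0,\dots,b-1\}$, then $(D+T)/b$ is uniform on $[0,1]$ if and only if $D$ is uniformly distributed and independent of $T$.

**Lemma 9.** *Suppose a mixed system contains a finite-valued $Q$ and requires the form $T$ to be uniform. For any rational-valued function $g$, one can enlarge the system so that an old solution extends to a new one if and only if $\mathbb E[g(Q)\mid T]=0$.*

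*Proof.* Scale $g$ to be integer-valued, and take a positive integer $K\ge\max|g|$. Add unknowns $C_1,\dots,C_{2K}\in\{0,1\}$. Require that $\sum_jC_j=K+g(Q)$ and that each $(C_j+T)/2$ is uniform.

In any solution, (D) gives $\mathbb E[C_j\mid T]=\frac12$, so $\mathbb E[g(Q)\mid T]=0$. Conversely, suppose an old solution has this property. Conditionally on all old unknowns, choose $(C_j)$ uniformly among the $0/1$ vectors with $K+g(Q)$ ones. Then $\Pr[C_j=1\mid T]=\frac12$, and (D) applies. ∎

We now encode (4). Let $b=s+1$ and $\kappa=2b/(b-1)$. Define affine maps of $[-1,1]^7$ into itself by $\Phi_0(y)=v$ and $\Phi_d(y)=A_dy$ for $d\ge1$. The unknowns are two reals $X,W$ and
$$
Q=(M,D,Y,S)\in\{0,1\}\times\{0,\dots,b-1\}\times\{-1,1\}^7\times\{0,1\}.
$$
Consider the affine forms
$$
\begin{aligned}
X'&=(D+X)/b,\\
V_0&=\kappa W+(1-\kappa)X+M(1-\kappa D/b),\\
V_1&=\kappa X'+(1-\kappa)W+(1-M)(1-\kappa D/b).
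\end{aligned}
$$
We impose the following requirements. The last three are implemented by Lemma 9, one coordinate at a time.

- **(a)** For each $T\in\{X,X',W,V_0,V_1\}$, both $T$ and $(M+T)/2$ are uniform on $[0,1]$.
- **(b)** $\mathbb E\big[(\mathbf 1_{\{M=m,\,D=d\}}-\tfrac1{2b})\,Y\ \big|\ X\big]=0$ for all $m$ and $d$.
- **(c)** $\mathbb E\big[(1-M)Y-M\,\Phi_D(Y)\ \big|\ W\big]=0$.
- **(d)** $\mathbb E\big[u^\top Y-5S\ \big|\ X\big]=0$.

**Lemma 10.** *This mixed system has a solution if and only if (4) holds.*

*Proof.* We first work out what (a) and (b) imply. By (a) and (D), $M$ is a fair bit, independent of each of the five forms $T$ separately. Also, $D$ is uniform and independent of $X$. Since $X'$ determines $(D,X)$, the variables $M,D,X$ are mutually independent.

On the event $M=0$ we have $V_0=\kappa W+(1-\kappa)X$, and so
$$
\kappa W^2+(1-\kappa)X^2-V_0^2=\kappa(1-\kappa)(W-X)^2.
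$$
Given $M=0$, each of $W,X,V_0$ has second moment $\frac13$, so the left side has conditional mean zero. As $\kappa>1$, we get $W=X$ on this event. The same argument with $V_1$ applies when $M=1$. Thus
$$
W=X\ \text{ if }M=0,\qquad W=X'\ \text{ if }M=1.\tag{5}
$$

Put $F(x)=\mathbb E[Y\mid X=x]$. For bounded measurable $\psi$, independence, (b) and (5) give
$$
\begin{aligned}
\mathbb E[\psi(W)(1-M)Y]&=\frac12\int_0^1\psi F=\frac1{2b}\sum_{d}\int_0^1\psi\Big(\frac{d+x}b\Big)F\Big(\frac{d+x}b\Big)\,dx,\\
\mathbb E[\psi(W)M\Phi_D(Y)]&=\frac1{2b}\sum_d\int_0^1\psi\Big(\frac{d+x}b\Big)\Phi_d(F(x))\,dx.
\end{aligned}
$$
So, given (a) and (b), requirement (c) is equivalent to
$$
F\Big(\frac{d+x}{b}\Big)=\Phi_d(F(x))\quad\text{for all }d\text{ and almost all }x.\tag{6}
$$

Suppose the system has a solution. Iterating (6) shows that
$$
F(x)=A_{d_1}\cdots A_{d_n}v\tag{7}
$$
for almost every $x$ whose base-$b$ expansion begins with $d_1\cdots d_n0$, where all $d_i\ne0$. These $x$ form an interval of positive length. By (d), $u^\top F\ge0$ almost everywhere, and (4) follows.

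Conversely, assume (4). Almost every $x$ has a zero digit, so (7) defines a function $F$ with values in $[-1,1]^7$. It satisfies (6) and $0\le u^\top F\le5$. Take $X,M,D$ independent and uniform on their ranges. Given these, draw $Y$ and $S$ from a law that depends only on $X$, with means $F(X)$ and $u^\top F(X)/5$. Define $W$ by (5). Then (b) and (d) hold.

Since $\kappa/b+1-\kappa=-1$, the pair $(V_0,V_1)$ equals $(X,1-X)$ when $M=0$ and $(1-X,X')$ when $M=1$. All five forms are therefore uniform conditionally on $M$, which gives (a). Finally, (c) follows from (6). ∎

### B.3 Flat systems

A *flat system* consists of finitely many real unknowns and finitely many rational *homogeneous* linear forms. Each form is required either to vanish or to be flat. A *fair sign* is a uniformly random element of $\{-1,1\}$. If $X$ is flat and $B$ is an independent fair sign, then both $(X+B)/2$ and $(X-B)/2$ are flat.

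**Lemma 11.** *For any linear form $B$, a flat system can be enlarged so that an old solution extends to a new one if and only if $B$ is a fair sign.*

*Proof.* Put $B_1=B$ and add unknowns $B_2,B_3,B_4,X$. Require the forms
$$
X,\qquad \frac{X\pm B_i}2,\qquad\frac{X\pm B_j\pm2B_i}4\quad(i\ne j)
$$
to be flat, for all indices and all choices of signs. If $B$ is a fair sign, take $B_2,B_3,B_4$ to be fair signs and $X$ to be flat, with all five variables independent.

Conversely, consider any solution. The variables $X,B_i$ are bounded and have mean zero. A flat variable has second moment $\frac13$ and fourth moment $\frac15$. Averaging the moments of $X\pm B_i$ over the sign gives
$$
\mathbb EB_i^2=1,\qquad 6\,\mathbb EX^2B_i^2+\mathbb EB_i^4=3.
$$
Averaging the fourth moments of $X\pm B_j\pm2B_i$ gives
$$
\tfrac15+\big(6\,\mathbb EX^2B_j^2+\mathbb EB_j^4\big)+4\big(6\,\mathbb EX^2B_i^2+\mathbb EB_i^4\big)+12\,\mathbb EB_i^4+24\,\mathbb EB_i^2B_j^2=\tfrac{256}5.
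$$
Hence $\mathbb EB_i^4+2\,\mathbb EB_i^2B_j^2=3$. With $\Delta_i=B_i^2-1$, this reads $\mathbb E\Delta_i^2+2\,\mathbb E\Delta_i\Delta_j=0$. Summing over the twelve ordered pairs gives
$$
\sum_i\mathbb E\Delta_i^2+2\,\mathbb E\Big[\Big(\sum_i\Delta_i\Big)^2\Big]=0.
$$
So $B^2=1$. Since $\mathbb EB=0$, the variable $B$ is a fair sign. ∎

**Lemma 12.** *From a mixed system one can compute a flat system that is solvable if and only if the mixed system is.*

*Proof.* Replace the unknowns $Z_i$ by $\hat Z_i$, and add an unknown $\sigma$ that is required to be a fair sign. To an affine form $\ell=a_0+\sum a_iZ_i$ associate $\hat\ell=a_0\sigma+\sum a_i\hat Z_i$. Translate the requirements as follows.

- If $\ell$ must vanish, require $\hat\ell=0$.
- If $\ell$ must lie in $\{0,1\}$, require $2\hat\ell-\sigma$ to be a fair sign.
- If $\ell$ must be uniform on $[0,1]$, require $\hat\ell$ and $\sigma-\hat\ell$ to be flat.

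The sign requirements are implemented by Lemma 11. Given a solution $Z$, take $\sigma$ independent of $Z$ and put $\hat Z=\sigma Z$.

Conversely, given a solution of the flat system, put $Z=\sigma\hat Z$. Then $\ell=\sigma\hat\ell$, so requirements of the first two kinds hold. For the third kind, $|\ell|$ is uniform on $[0,1]$, and $|1-\ell|\le1$ forces $\ell\ge0$. ∎

## C From flat systems to hypergraphs

### C.1 Couplings of flat variables

We enlarge probability spaces whenever convenient. Let $\lambda_c$ be the uniform law on $[-c,c]$, and put $\lambda=\lambda_1$. A law on $\mathbb R^r$ is *symmetric* if it is invariant under $x\mapsto-x$. We use Archimedes' theorem on the sphere.

> **(A)** If $\omega$ is uniform on the unit sphere in $\mathbb R^3$, then $\langle\omega,a\rangle$ has law $\lambda_{|a|}$ for every $a\ne0$.

Apply this to two vectors of length $L/2$ at distance $c$, where $0<c\le L$. It shows that uniform variables on two intervals of length $L$ can be coupled so that their difference, after centring, has law $\lambda_c$.

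A *triple* is a list of three flat variables with sum zero. Two flat variables are *adjacent* if their sum is flat, that is, if they extend to a triple. The next proof adapts a known ternary construction of triples; see, for example, [4].

**Lemma 13.** *Any two flat variables $X,X'$ are joined by a sequence $X=X_0,X_1,\dots,X_4=X'$ of flat variables in which consecutive terms are adjacent.*

*Proof.* Take $X_2$ flat and independent of $(X,X')$. It suffices to find a common neighbour of two independent flat variables $X,Z$.

Write $X=2\sum_{t\ge1}x_t3^{-t}$ and $Z=2\sum_{t\ge1}z_t3^{-t}$, with independent uniform digits in $\{-1,0,1\}$. Independently for each $t$, choose $y_t$ uniformly from $\{-1,0,1\}\setminus\{x_t,z_t\}$. The law of $(x_t,y_t,z_t)$ is invariant under permutations of the three digit values. Therefore $y_t$ is uniform. So is $-x_t-y_t$, which is the digit different from both $x_t$ and $y_t$, and likewise $-z_t-y_t$. Hence $Y=2\sum_ty_t3^{-t}$, $X+Y$ and $Z+Y$ are all flat. ∎

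Call a law *realizable* if it is the law of $A-B$ for some flat $A,B$. Such laws are studied in [13]. Mixtures of realizable laws are realizable, and $\lambda_{1/2}$ is realizable by (A).

**Lemma 14.** *If $\nu,\nu'$ are symmetric probability laws on $[-1,1]$ with $\nu,\nu'\ge\frac{19}{20}\lambda$, then there are $T\sim\nu$ and $T'\sim\nu'$ such that $T'-T$ is flat.*

*Proof.* *Step 1.* Let $\delta_{\pm a}$ be the law of $a$ times a fair sign. We show that $\frac14\delta_{\pm a}+\frac34\lambda_{1/2}$ is realizable for $0\le a\le1$. This is clear for $a=0$. For $a>0$ we select disjoint pairs of intervals, each pair consisting of an interval and its translate by $a$.

- If $a\le\frac34$, let $j=\lfloor3/(4a)\rfloor$. Cut $[-1,-1+2ja]$ into $2j$ intervals of length $a$, and pair consecutive ones. Here $\frac34<2ja\le\frac32$.
- If $a>\frac34$, pair $[-1,-\frac34]$ with its translate by $a$.

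In both cases the paired intervals have $\lambda$-measure $p\ge\frac14$, and the rest of $[-1,1]$ consists of intervals of length at least $\frac12$. If $A$ lies in a paired interval, let $B$ be the corresponding point of its partner. On each remaining interval, couple $A$ and $B$ inside that interval so that $A-B\sim\lambda_{1/2}$. This realizes $p\,\delta_{\pm a}+(1-p)\lambda_{1/2}$, and mixing with $\lambda_{1/2}$ lowers $p$ to $\frac14$.

The construction is measurable in $a$. Mixing over $a$ shows that $\frac14\mu+\frac34\lambda_{1/2}$ is realizable for every symmetric probability law $\mu$ on $[-1,1]$.

*Step 2.* With probability $\frac38$, take $A$ uniform on $[-\frac14,\frac12]$ and $B$ uniform on $[-1,-\frac14]$, with $A-B$ uniform on $[\frac12,1]$. With probability $\frac38$, do the same with the roles exchanged. With probability $\frac14$, take both uniform on $[\frac12,1]$, with $A-B\sim\lambda_{1/2}$. Both variables are flat, and their difference has law $\frac32\lambda-\frac12\lambda_{1/2}$.

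*Step 3.* Mixing Steps 1 and 2 with weights $\frac25$ and $\frac35$ realizes $\frac1{10}\mu+\frac9{10}\lambda$. Both $2\nu-\lambda$ and $2\nu'-\lambda$ have this form. Let $A-B$ and $A'-B'$ realize them. According to an independent fair coin, let $(T,T')$ be $(A-B,\,A)$ or $(A',\,A'-B')$. ∎

### C.2 Gadgets

Let $\mathcal L$ be a set of joint laws of $r$ flat variables. A *gadget* for a linear equation in $r$ unknowns, valid on $\mathcal L$, is a 3-uniform hypergraph with $r$ distinct *terminal* vertices and two properties.

- **(G1)** If real labels on the vertices sum to zero on every edge, then the labels of the terminals satisfy the equation.
- **(G2)** Every law in $\mathcal L$ is the joint law of the terminals in some balancing.

We specify a gadget by constructing the balancing in (G2). Each flat variable $X$ that we name becomes a vertex, whose label is written $[X]$. Each triple that we name becomes an edge. We verify (G1) by taking linear combinations of edge equations. **The list of names and triples never depends on the law in $\mathcal L$**, so it defines one explicit hypergraph.

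Gadgets can be used inside other gadgets. Attach each with fresh non-terminal vertices, and sample those from their conditional law given the terminals.

By (A), every flat $X$ lies in a triple $(X,Y,Z)$. For a copy $X'=X$, the edges $(X,Y,Z)$ and $(X',Y,Z)$ force $[X]=[X']$. We use this silently to equate the labels of variables that are equal by definition, and to keep terminals and the vertices of each edge distinct.

**Lemma 15 (Negation).** *There is a gadget for $[X]+[-X]=0$.*

*Proof.* For a unit vector $a$, put $X_a=\langle\omega,a\rangle$ and $s(a)=[X_a]+[X_{-a}]$. Three unit vectors with sum zero give a triple, and so do their negatives. These two edges force the three values of $s$ to sum to zero.

Apply this to the four faces of a regular tetrahedron $p_1p_2p_3p_4$ with unit sides, and write $s_{ij}=s(p_i-p_j)$. Add the equations of faces $123$ and $124$, and subtract those of faces $134$ and $234$. The result is $s_{12}=s_{34}$. Any two orthogonal unit vectors are opposite sides of such a tetrahedron, so we can force $s(a)=s(a')$ whenever $a\perp a'$.

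Take unit vectors with $a_1+a_2+a_3=0$, and a unit normal $a_0$ to their plane. Force $s(a_i)=s(a_0)$ for $i=1,2,3$, and force $s(a_1)+s(a_2)+s(a_3)=0$. Then $s(a_0)=0$. The terminals are $X_{a_0}$ and $X_{-a_0}$. ∎

In particular, we can force $[X+Y]=[X]+[Y]$ for adjacent $X,Y$.

For an event $E$, let $A|_EF$ denote the variable that equals $A$ on $E$ and $F$ outside $E$.

**Lemma 16 (Exchange).** *There is a gadget for*
$$
[A|_EF]-[A'|_EF]=[A|_EF']-[A'|_EF'],
$$
*valid whenever $0<\Pr[E]<1$, each of $A,A'$ is flat conditionally on $E$, and each of $F,F'$ is flat conditionally on the complement of $E$.*

*Proof.* Apply Lemma 13 under the two conditional measures. This gives sequences $A=A_0,\dots,A_4=A'$ on $E$ and $F=F_0,\dots,F_4=F'$ outside $E$. The variables $Z_{p,q}=A_p|_EF_q$ are flat. For $0\le p,q\le3$, so is
$$
Z_{p,q}+Z_{p+1,q+1}=(A_p+A_{p+1})|_E(F_q+F_{q+1})=Z_{p+1,q}+Z_{p,q+1}.
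$$
Two triples with a common third variable therefore force
$$
[Z_{p,q}]+[Z_{p+1,q+1}]=[Z_{p+1,q}]+[Z_{p,q+1}].
$$
These sixteen equations sum to $[Z_{0,0}]+[Z_{4,4}]=[Z_{4,0}]+[Z_{0,4}]$, as required. ∎

**Lemma 17.** *Given integers $n\ge3$ and $K\ge1$, one can compute a gadget for $\sum_{i=1}^n[Y_i]=0$. It is valid for all flat $Y_1,\dots,Y_n$ with sum zero such that each partial sum $S_i=Y_1+\dots+Y_i$, $1\le i<n$, has a symmetric law on $[-1,1]$ with density at most $K$.*

*Proof.* Let $m=40K$, let $\mu_i$ be the law of $S_i$, and put
$$
\nu_i=\frac{m\lambda-\mu_i}{m-1}.
$$
Since $\mu_i\le2K\lambda$, this is a symmetric probability law with $\nu_i\ge\frac{19}{20}\lambda$. Since $S_1=Y_1$ and $S_{n-1}=-Y_n$, we have $\nu_1=\nu_{n-1}=\lambda$.

Join the couplings of Lemma 14 into a Markov chain $T_1,\dots,T_{n-1}$ with $T_i\sim\nu_i$ and flat increments. Put $F_1=T_1$, $F_i=T_i-T_{i-1}$ for $1<i<n$, and $F_n=-T_{n-1}$. Each $F_i$ is flat.

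Let $J$ be uniform on $\{1,\dots,m\}$ and independent of all these variables. Write $|_j$ for $|_{\{J=j\}}$. Fix $j$ and $\sigma\in\{-1,1\}$. The variables $(\sigma Y_i)|_jF_i$ are flat and sum to zero. Their partial sums are $(\sigma S_i)|_jT_i$, and these have law
$$
\tfrac1m\mu_i+\big(1-\tfrac1m\big)\nu_i=\lambda.
$$
So the partial sums are flat too, and may be used as vertices. Adding one term at a time, and applying Lemma 15 to the last term, we force
$$
\sum_{i=1}^n\big[(\sigma Y_i)|_jF_i\big]=0\qquad(1\le j\le m,\ \sigma=\pm1).\tag{8}
$$

For $0\le j\le m$, let $Y_i^{(j)}$ equal $Y_i$ if $J\le j$, and $-Y_i$ otherwise. On $\{J=j\}$, the variables $Y_i^{(j)}$ and $Y_i^{(j-1)}$ equal $Y_i$ and $-Y_i$. Outside this event they agree and are conditionally flat. Lemma 16 therefore lets us force
$$
[Y_i^{(j)}]-[Y_i^{(j-1)}]=[Y_i|_jF_i]-[(-Y_i)|_jF_i].
$$
Sum over $i$ and $j$. The right side vanishes by (8). The left side telescopes to $\sum_i([Y_i]-[-Y_i])$, which equals $2\sum_i[Y_i]$ by Lemma 15. The hypergraph depends only on $n$ and $K$. ∎

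**Lemma 18.** *Given $r\ge2$, one can compute a gadget for $\sum_{i=1}^r[X_i]=0$. It is valid for all flat $X_1,\dots,X_r$ with sum zero and symmetric joint law.*

*Proof.* Choose $t$ with $2^t\ge4r$. Take fair signs $B_1,\dots,B_t$ and a flat $V$, independent of each other and of $(X_1,\dots,X_r)$.

For a flat $X$ and an independent fair sign $B$, we can force $[X]=[(X+B)/2]+[(X-B)/2]$. Applying this with $B_1,\dots,B_t$ in turn forces
$$
[X_i]=\sum_{\varepsilon\in\{-1,1\}^t}[2^{-t}X_i+N_\varepsilon],\qquad N_\varepsilon=\sum_{h=1}^t2^{h-1-t}\varepsilon_hB_h.
$$
Since $N_{-\varepsilon}=-N_\varepsilon$, it suffices to force, for each $N=N_\varepsilon$,
$$
\sum_{i=1}^r\big([2^{-t}X_i+N]+[2^{-t}X_i-N]\big)=0.\tag{9}
$$

The variable $R=-(N+2^{-t}V)/2$ has law $\lambda_{1/2}$. So we may write $R=R_1+R_2$ with $R_1,R_2$ flat. Consider the following list of flat variables with sum zero:
$$
R_1,\ \ R_2,\ \ 2^{-t}X_1+N,\ \ 2^{-t}X_1-N,\ \ \dots,\ \ 2^{-t}X_r+N,\ \ 2^{-t}X_r-N,\ \ -R_2,\ \ -R_1.
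$$
Each proper partial sum is either the flat variable $R_1$ or has the form
$$
\tfrac12\big(\pm N-2^{-t}V\big)+2^{-t}\Sigma,
$$
where $\Sigma$ is a sum of at most $2r$ of the $X_i$, with repetitions.

Both summands have absolute value at most $\frac12$. The law is symmetric, because $N,V,\Sigma$ are independent and symmetric. Its density is at most $2^t$, because the independent term $2^{-t-1}V$ is uniform on an interval of length $2^{-t}$. Thus Lemma 17 applies with $n=2r+4$ and $K=2^t$. Lemma 15 cancels the labels of $\pm R_1$ and $\pm R_2$, leaving (9). ∎

### C.3 The template

**Lemma 19.** *From a flat system with at least one flat form, one can compute a 3-uniform template that has a balancing if and only if the system is solvable.*

*Proof.* Let $\ell_1,\dots,\ell_n$ be the forms required to be flat. Let $L\subseteq\mathbb R^n$ be the image under $(\ell_1,\dots,\ell_n)$ of the subspace on which the other forms vanish. This map has a linear right inverse on $L$. So the system is solvable exactly when some random vector $(X_1,\dots,X_n)\in L$ has flat coordinates.

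Compute homogeneous integer equations that define $L$. Write each as a sum of at least two terms $\pm X_i$, allowing repetitions and doubling the equation if necessary. Create vertices for $X_i$ and $-X_i$, and join them by Lemma 15. Attach the gadget of Lemma 18 for each equation.

By (G1), every balancing has $(X_1,\dots,X_n)\in L$. Conversely, take a random vector in $L$ with flat coordinates. Multiplying it by an independent fair sign preserves these properties and makes its law symmetric. By (G2), it then extends to a balancing. ∎

**Lemma 20.** *For $k\ge4$ and a 3-uniform template $H$, one can compute a $k$-uniform template that has a balancing if and only if $H$ does.*

*Proof.* Suppose first that $k\ge5$. Add an array of new vertices with $k-3$ rows and $k$ columns. The edges of the new template are the rows, and the union of each edge of $H$ with each column.

In a balancing the whole array sums to zero. Adding the $k$ equations that extend an edge $e\in E(H)$ therefore shows that $e$ sums to zero. Conversely, extend a balancing of $H$ by putting $\langle\omega,a_{pq}\rangle$ in position $(p,q)$. Here $a_{pq}$ is the unit vector at angle $2\pi(\frac p{k-3}+\frac qk)$ in a fixed plane. All rows and columns then sum to zero.

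For $k=4$, it suffices to construct a 4-uniform gadget for $[X]+[Y]+[Z]=0$ that is valid on all triples. Two edges sharing three vertices force a copy of $X$ to have the label of $X$; the shared vertices carry $X,-X,-X$. An edge on copies of $X,X,-X,-X$ then forces negation.

If two triples $(X,Y,Z)$ and $(X,Y',Z')$ share a variable, the edge $(Y,Z,-Y',-Z')$ forces their label sums to agree. Lemma 13, applied to $X$ and $-X$, gives a chain of six triples from $(X,Y,Z)$ to $(-X,-Y,-Z)$ in which consecutive triples share a variable. So we can force $[X]+[Y]+[Z]$ to equal its own negative. ∎

*Proof of Theorem 5.* Lemmas 8, 10, 12, 19 and 20 turn an instance of Post's problem into a $k$-uniform template $H$ that has a balancing exactly when no correspondence exists. By Corollary 4, this happens exactly when $\mathrm{IG}(H)=k/2$. The problem is therefore $\Pi^0_1$-hard. It lies in $\Pi^0_1$ because $\mathrm{IG}(H)\ne k/2$ is witnessed by a finite instance with gap above $k/2$. ∎

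## D Approximation ratios

We use the Unique Games Conjecture in the following equivalent form [2, 9]. A game consists of a biregular bipartite graph on $A\cup B$ and a permutation $\pi_{ab}$ of $\{1,\dots,R\}$ for each edge. A labelling $L$ satisfies $ab$ if $L(b)=\pi_{ab}(L(a))$. For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish two cases.

- **Yes:** for some $B'\subseteq B$ with $|B'|\ge(1-\delta)|B|$, some labelling satisfies all edges incident to $B'$.
- **No:** every labelling satisfies at most a $\delta$-fraction of the edges.

We also use a special case of Mossel's theorem [14, Theorem 1.14]. The influence $\mathrm{Inf}_\ell(f)$ is the expected variance of $f$ in coordinate $\ell$, given the other coordinates.

> **(M)** Let $\mu$ have support $\{0,1\}^k\setminus\{0\}$, and let $\eta>0$. There is $\theta>0$, independent of $R$, with the following property. Draw $y^1,\dots,y^k\in\{0,1\}^R$ by sampling each $(y^1_\ell,\dots,y^k_\ell)$ independently from $\mu$. If functions $g_i(y^i)\in[0,1]$ have means at least $\eta$ and all influences at most $\theta$, then $\mathbb E\prod_ig_i(y^i)>0$.

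That theorem requires maximal correlations below $1$ between complementary groups of coordinates. This holds here because the bipartite support graph is connected: the all-one vector on either group is compatible with every vector on the other.

*Proof of Theorem 7.* For the algorithm, solve the LP. On an input with $n$ vertices there are at most $(n+1)^{|V(H)|}$ sets of the form (3), one for each choice of thresholds. Return the cheapest one that is a cover. By Appendix A, its weight is at most $\mathrm{IG}(H)$ times the LP optimum.

For hardness we follow the method of [10]. Let $1\le\alpha<\mathrm{IG}(H)$. Fix an $H$-colourable instance $(G,w)$ with total weight $1$ and gap above $\alpha$, a rational optimal fractional cover $x$, and a small rational $\eta>0$.

For each edge $e$, the vector $x|_e$ is the mean of a distribution on $\{0,1\}^e\setminus\{0\}$. Mix in the uniform distribution on this set with weight $\eta$, and call the result $\mu_e$. Its mean at $u$ is
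$$
p_u=(1-\eta)x_u+\eta\,\frac{2^{k-1}}{2^k-1}\in(0,1),
$$
which does not depend on $e$. Put $q_u=p_u+\eta(1-p_u)\le x_u+2\eta$. Choose $\theta$ so that (M) holds for every $\mu_e$.

Given a game, build a hypergraph $G'$ with vertices $(b,u,z)\in B\times V(G)\times\{0,1\}^R$. The weight of $(b,u,z)$ is $w_uq_u^{|z|}(1-q_u)^{R-|z|}/|B|$. For $a\in A$, $e\in E(G)$ and neighbours $(b_u)_{u\in e}$ of $a$, include the edge $\{(b_u,u,z^u):u\in e\}$ whenever
$$
\text{for every }\ell\text{ there is a }u\in e\text{ with }z^u_{\pi_{ab_u}(\ell)}=1.
$$
Projecting to $u$ and applying the colouring of $G$ gives an $H$-colouring of $G'$.

In the Yes case, the vertices with $b\notin B'$ or $z_{L(b)}=1$ form a cover of weight at most $\mathrm{LP}(G,w)+2\eta+\delta$.

In the No case, let $C$ be any cover of $G'$. Let $f_{b,u}(y)$ be the probability that $(b,u,z)\notin C$, where $z$ arises from $y$ by changing each $0$ to $1$ independently with probability $\eta$. We take means and influences with $y$ drawn from the $p_u$-biased measure, so that $z$ is $q_u$-biased.

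This averaging maps each normalized $q_u$-biased character of degree one to $\rho$ times the corresponding $p_u$-biased character, where $\rho^2=(1-\eta)p_u/q_u\le1-\eta$. Parseval's identity then gives
$$
\sum_\ell\mathrm{Inf}_\ell(f_{b,u})\le\max_{j\ge0}\,j(1-\eta)^j\le1/\eta.
$$
For each $b$, list the labels that have influence at least $\theta/2$ in some $f_{b,u}$. The list has at most $2|V(G)|/(\eta\theta)$ entries.

Let $g_{a,u}(y)$ be the average of $f_{b,u}(y\circ\pi_{ab}^{-1})$ over the neighbours $b$ of $a$. Since $C$ is a cover, $\prod_{u\in e}g_{a,u}(y^u)$ vanishes on the support of $\mu_e^R$. Call $a$ *bad* if $\{u:\mathbb Eg_{a,u}<\eta\}$ is not a cover of $G$.

For bad $a$, (M) gives $u$ and $\ell$ with $\mathrm{Inf}_\ell(g_{a,u})>\theta$. Influence is convex and at most $1$, so $\pi_{ab}(\ell)$ is on the list of $b$ for at least a $\theta/2$-fraction of the neighbours $b$. Label $a$ by $\ell$, label each $b$ by a random entry of its list, and label any remaining vertices arbitrarily. If a $\beta$-fraction of $A$ is bad, the expected fraction of satisfied edges is at least $\beta\eta\theta^2/(4|V(G)|)$. For small enough $\delta$, this forces $\beta\le\eta$. By biregularity, the weight of $C$ is then
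$$
\mathbb E_a\sum_uw_u(1-\mathbb Eg_{a,u})\ge(1-\eta)^2\,\mathrm{IP}(G,w).
$$

Choosing $\eta$ and then $\delta$ small makes the ratio between the two cases larger than $\alpha$. So an $\alpha$-approximation would imply $\mathsf P=\mathsf{NP}$. The last assertion of the theorem follows from Corollary 4 and Theorem 5. ∎
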